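\documentclass[aps,onecolumn,pra,amssymb,amsmath]{revtex4}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof.} }{\hfill$\Box$\par\medskip}
\def\Tr{\mathop{\rm Tr}\nolimits}
\def\cE{{\cal E}}
\def\cN{{\cal N}}
\def\cA{{\cal A}}
\def\cL{{\cal L}}
\def\bE{\mathbb{E}}
\begin{document}
\title{Optimal testing of a maximally entangled state in the Poisson distribution framework:\\
every dimension, every product filter, and finite time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fidelity to a maximally entangled state is tested from the counts behind one filter per party, with unknown photon flux and with dark counts. The optimal design was known for two qubits, among three prescribed measurements, in terms of the asymptotic variance. Here it is determined in every local dimension $d$, among all product filters and all adaptive protocols. Two averaged filters suffice: an anti-coincidence filter of half rank, and a coincidence filter whose rank changes at explicit critical fidelities. The optimal variance stays bounded as $d$ grows. The shortest expected time of a test with risk probability $\alpha$ is determined for every $\alpha$ up to an explicit additive constant. For anisotropic Bell-diagonal states of two qubits the state-dependent optimum is also obtained explicitly. It is strictly better than the earlier design, and a repeated two-stage method attains it without knowledge of the state or the flux.
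\end{abstract}
\maketitle

\section{Introduction}\label{s1}
A source of entangled photon pairs has to be certified before it is used, and the time spent on certification is lost for the application. It is therefore natural to ask for the fastest test of the statement that the fidelity to a maximally entangled state exceeds a threshold.

When every copy of the state yields an outcome of a POVM, this question is well understood. Optimal local tests were obtained by symmetry arguments \cite{HMT06,H09,ZH19}, and minimax fidelity estimation has been studied for general targets \cite{CL26}. Many optical experiments are of another kind. Each party places a filter in front of one detector, and only the joint detections are counted. A rejected pair then leaves no record, and the flux $\lambda$ of the source is a nuisance parameter. High-dimensional entanglement has been certified in this way with rank-one filters \cite{Bav18}. Schemes based on random rank-one projections \cite{LLFH25} and on two-valued Pauli observables \cite{Goel26} have also been proposed.

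Hayashi, Tomita and Matsumoto \cite{HTM} gave the statistical theory of such experiments for two qubits, and their designs were demonstrated in \cite{HSTMTJ}. Their main result concerns unknown $\lambda$. It minimizes the asymptotic variance over the times given to three measurements: coincidence, anti-coincidence and total flux. Without dark counts, anti-coincidence is combined with coincidence below the fidelity $0.899519$, and with the total flux above it. They also exploit anisotropic noise by a two-stage method, which requires $\lambda$ to be known. To our knowledge this remains the best result in the framework. It leaves open whether other filters or feedback can do better, what happens beyond qubits, how long a test takes when no normal approximation is made, and how to use anisotropy when $\lambda$ is unknown.

This paper answers these four questions. In all our results $\lambda$ is unknown, dark counts are included, and the lower bounds apply to every adaptive choice of product filters.

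First, we find the minimax variance in every dimension $d$ (Theorem~\ref{T1}). The optimal design combines an anti-coincidence filter of half rank with a coincidence filter of a rank $k\in\{1,\dots,d\}$. Without dark counts the rank changes at $d-1$ critical fidelities, which we give in closed form. For $d=2$ this proves that the design of \cite{HTM} is minimax among all protocols, and identifies its critical point as $(2+3\sqrt3)/8$. For large $d$ the optimal variance is bounded, whereas with rank-one filters and the total flux it grows at least linearly in $d$.

Second, we solve the testing problem itself (Theorem~\ref{T2}). Let $T(\alpha)$ be the least worst-case expected time needed to reject $F\le F_0$ with risk probability $\alpha$, when the true fidelity is at least $F_1$. We prove that for every $\alpha$
\[
\log\frac1\alpha\ \le\ \cE_*\,T(\alpha)\ \le\ \log\frac1\alpha+\log\frac{F_1(1-F_0)}{F_0(1-F_1)},
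\]
where $\cE_*$ is obtained from $d$ scalar equations. Again two averaged filters suffice.

Third, we determine the optimal variance and the optimal exponent at every Bell-diagonal two-qubit state of fidelity above $1/2$ (Theorem~\ref{T4}; the variance is defined for states of full rank). The variance is strictly smaller than the minimax value whenever the noise is anisotropic. One test, which knows neither the state nor the flux, attains the optimal exponent at all states (Theorem~\ref{T3}).

The general tools are not ours. Twirling is used as in \cite{HMT06,H09}, and the variance bound is Elfving's duality \cite{Elf52}. The max-min exponent and its attainment by adaptive sampling go back to Chernoff \cite{Che59}; see \cite{VS15} for Poisson processes, \cite{ARR25} for tests of power one, and \cite{SPJ26,Price} for sequential quantum tests with POVMs. Test martingales are used as in \cite{ZGK11,GHK24}. Theorem~\ref{T3} adapts these ideas to the present model. The new part is the explicit solution of the optimization over product filters in Theorems~\ref{T1}, \ref{T2} and \ref{T4}.

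The paper is arranged as follows. Section~\ref{s2} sets up the model and reduces the filters to a finite list. Sections~\ref{s3} and \ref{s4} collect the facts needed on tests and on the Fisher information. Section~\ref{s5} minimizes the variance, Section~\ref{s6} minimizes the testing time, and Section~\ref{s7} compares the optimum with other designs. Section~\ref{s8} treats anisotropic states. The proofs are in the appendices.

\section{Testing scheme with arbitrary product filters}\label{s2}
Let $d\ge2$, and let $\Phi$ be the projection onto $d^{-1/2}\sum_i|ii\rangle\in\mathbb C^d\otimes\mathbb C^d$. A source of flux $\lambda$ and state $\sigma$ is described by the operator $\Lambda=\lambda\sigma\ge0$. We write $\lambda(\Lambda)=\Tr\Lambda$ and $F(\Lambda)=\Tr\Lambda\Phi/\Tr\Lambda$. A \emph{filter} is an operator $P=A\otimes B$ with $0\le A,B\le I$. While $P$ is in place, counts arrive at the rate
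\begin{equation}
r_\Lambda(P)=\Tr\Lambda P+\delta ,
\end{equation}
where the dark count rate $\delta\ge0$ is known. A \emph{protocol} chooses the filter $P_s$ at time $s$ as a predictable function of the earlier counts and of a random seed. The counting process $N$ then has intensity $r_\Lambda(P_s)$. For a threshold $0<F_0<1$, the null hypothesis is the convex cone
\begin{equation}
\cN=\{\Lambda\ge0:\ \Tr\Lambda(\Phi-F_0I)\le0\}.
\end{equation}
It contains all fluxes and all states of fidelity at most $F_0$.

A \emph{mixed filter} $Q$ is a convex combination of finitely many filters. It is measured for a time $t$ by dividing $t$ according to the weights and adding the counts. The sum obeys ${\rm Poi}(t\,r_\Lambda(Q))$.

For a filter $P$ put
\begin{equation}
a(P)=\Tr P\Phi,\qquad b(P)=\frac{\Tr P(I-\Phi)}{d^2-1}.
\end{equation}
The average of $P$ over the local unitaries $U\otimes\bar U$ is $a\Phi+b(I-\Phi)$. By Carath\'eodory's theorem it is a mixed filter with at most $d^4$ terms. Let $\Pi_k$ be a projection of rank $k$ on $\mathbb C^d$, and put $m=\lfloor d^2/4\rfloor$. The \emph{anti-coincidence filter} $\Omega_0$ is the average of $\Pi_{\lfloor d/2\rfloor}\otimes(I-\Pi_{\lfloor d/2\rfloor})^T$. For $1\le k\le d$, the \emph{coincidence filter of rank $k$}, $\Omega_k$, is the average of $\Pi_k\otimes\Pi_k^T$. Thus $\Omega_j=a_j\Phi+b_j(I-\Phi)$ with
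\begin{equation}\label{ab}
a_0=0,\quad b_0=\frac{m}{d^2-1},\qquad a_k=\frac kd,\quad \frac{b_k}{a_k}=\frac{kd-1}{d^2-1}.
\end{equation}
Every state of fidelity $F$ passes $\Omega_j$ with probability
\begin{equation}
p_j(F)=a_jF+b_j(1-F).
\end{equation}
The filter $\Omega_d=I$ measures the total flux. For $d=2$, the filters $\Omega_0,\Omega_1,\Omega_2$ are the three measurements of \cite{HTM}.

The isotropic state $\sigma_F=F\Phi+(1-F)(I-\Phi)/(d^2-1)$ satisfies $\Tr\sigma_FP=a(P)F+b(P)(1-F)$. Hence it sees a filter only through $(a,b)$, and the following lemma limits the possibilities (Appendix~\ref{aA}).

\begin{lem}\label{L1}
For every filter $P$, the point $(a(P),b(P))$ lies in the convex hull of $(0,0)$ and $(a_j,b_j)$, $0\le j\le d$.
\end{lem}

\section{Hypothesis testing for counting processes}\label{s3}
\subsection{Formulation}
A \emph{test} is a protocol together with a stopping time $\tau\in[0,\infty]$ at which $\cN$ is rejected. It has \emph{risk probability} $\alpha\in(0,1)$ if $\Pr_{\Lambda'}(\tau<\infty)\le\alpha$ for all $\Lambda'\in\cN$. A test of fixed duration $t$ is the case $\tau\in\{t,\infty\}$. We write $\ell=\log(1/\alpha)$.

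The divergence per unit time between Poisson processes of rates $r$ and $r'$ is the jointly convex function
\begin{equation}\label{phi}
\varphi(r,r')=r\log\frac r{r'}-r+r'=\sup_{\theta>-1}\,[\,r\log(1+\theta)-\theta r'\,].
\end{equation}
With $u=r'-r$ and $r'>0$, Taylor's formula gives
\begin{equation}\label{psi}
\varphi(r,r')=\frac{u^2}{r'}\,\psi\Bigl(\frac u{r'}\Bigr),\qquad \psi(z)=\int_0^1\frac{1-s}{1-sz}\,ds .
\end{equation}
The function $\psi$ is increasing and $\psi(0)=1/2$. We define the \emph{exponent} of a source by
\begin{equation}
\cE(\Lambda)=\inf_{\Lambda'\in\cN}\ \sup_P\ \varphi\bigl(r_\Lambda(P),r_{\Lambda'}(P)\bigr).
\end{equation}
It is finite, because $r_\Lambda/r_{\Lambda'}$ is bounded when $\Lambda'$ is positive definite ($\Lambda'>0$). By convexity, the supremum is unchanged if mixed filters are included, and the infimum is unchanged if it is restricted to $\Lambda'>0$.

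\begin{lem}\label{L2}
(i) Every test of risk probability $\alpha$ satisfies $\bE_\Lambda\tau\ge\ell/\cE(\Lambda)$.

(ii) Let $\Lambda'\in\cN$ be positive definite, let $\varphi(r_\Lambda(P),r_{\Lambda'}(P))\le e$ for all filters $P$, and let $0<\beta<1$. There is a constant $C=C(\Lambda,\Lambda',\delta,\beta)$ such that every test of fixed duration $t$, risk probability $\alpha$ and power at least $1-\beta$ at $\Lambda$ satisfies $\ell\le et+C\sqrt t+C$.
\end{lem}

\subsection{Tests from entanglement witnesses}
A \emph{design} $D$ is a finite list of time fractions $w_j\ge0$ with sum $1$, mixed filters $Q_j$, and numbers $\theta_j>-1$, such that
\begin{equation}\label{adm}
\sum_jw_j\theta_j\Tr\Lambda'Q_j\le0\qquad\text{for all }\Lambda'\in\cN .
\end{equation}
We run it in cycles of length $h$. Each cycle gives the time $w_jh$ to $Q_j$, and the entries with $\theta_j<0$ come first. Let $t_j(t)$ be the time given to $Q_j$ up to time $t$, and let $n_j(t)$ be the count obtained on it. The \emph{score} and its mean gain per unit time are
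\begin{equation}
L(t)=\sum_j\bigl[n_j(t)\log(1+\theta_j)-\delta\theta_jt_j(t)\bigr],\qquad
g_D(\Lambda)=\sum_jw_j\bigl[r_\Lambda(Q_j)\log(1+\theta_j)-\delta\theta_j\bigr].
\end{equation}
The score does not involve the flux. Equations (\ref{phi}) and (\ref{adm}) give
\begin{equation}\label{weak}
g_D(\Lambda)\le\cE(\Lambda).
\end{equation}

\begin{lem}\label{L3}
Under every $\Lambda'\in\cN$, the process $e^{L(t)}$ is bounded above by a positive martingale of mean one. In particular, rejecting $\cN$ when $L\ge\ell$ has risk probability $\alpha$.
\end{lem}
Lemmas~\ref{L2} and \ref{L3} are proved in Appendix~\ref{aB}.

\section{Asymptotic theory}\label{s4}
For $\Lambda>0$, let $V(\Lambda)$ be the infimum of $t$ times the variance, over all protocols of duration $t$ and all estimators of the fidelity that are locally unbiased at $\Lambda$. All other parameters of $\Lambda$ are nuisance parameters. Thus $V/t$ is the asymptotic variance used as the criterion in \cite{HTM}, optimized over all protocols. We compute it by the following form of Elfving's argument \cite{Elf52}, proved in Appendix~\ref{aB}.

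\begin{lem}\label{L4}
Let $\Lambda>0$ have flux $\lambda$ and fidelity $F$. Suppose that a Hermitian operator $Y$, mixed filters $Q_j$ and real numbers $c_j$ satisfy
\begin{align}
&(\Tr YP)^2\le r_\Lambda(P)\quad\text{for every filter }P,\label{c1}\\
&\textstyle\sum_jc_jQ_j=\Phi-FI,\label{c2}\\
&\textstyle S:=\sum_j|c_j|\sqrt{r_\Lambda(Q_j)}=\Tr Y(\Phi-FI).\label{c3}
\end{align}
Then $V(\Lambda)=S^2/\lambda^2$, and it is attained by the times $t_j\propto|c_j|\sqrt{r_\Lambda(Q_j)}$. Condition (\ref{c2}) alone implies that these times achieve $S^2/\lambda^2$. Under all three conditions,
\begin{equation}\label{local}
\cE(\Lambda)=(1+o(1))\frac{(F-F_0)^2}{2V(\Lambda)}\qquad\text{as }F_0\uparrow F .
\end{equation}
\end{lem}

\section{Design A ($\lambda$: unknown, One Stage)}\label{s5}
Fix $\lambda>0$ and $0<F<1$. Write $p_j=p_j(F)$ and $r_j=\lambda p_j+\delta$, and put
\begin{equation}\label{Vk}
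V_k=\left(\frac{p_0\sqrt{r_k}+p_k\sqrt{r_0}}{\lambda\,a_kb_0}\right)^2,\qquad V_*=\min_{1\le k\le d}V_k .
\end{equation}

\begin{thm}\label{T1}
(i) $V(\lambda\sigma_F)=V_*$. The value $V_k$ is achieved, at every state of fidelity $F$, by measuring only $\Omega_0$ and $\Omega_k$ for times in the ratio
\begin{equation}\label{alloc}
t_0:t_k=p_k\sqrt{r_0}:p_0\sqrt{r_k}.
\end{equation}
Hence $V_*$ is the minimax variance over all product filters and all adaptive protocols.

(ii) $V_{k+1}<V_k$ if and only if
\begin{equation}\label{Gam}
\Gamma_k:=\frac{\sqrt{r_k}}k-\frac{\sqrt{r_{k+1}}}{k+1}-\frac{\sqrt{r_0}}m>0 .
\end{equation}
For $F\ge1/d^2$, the least optimal rank is the first $k$ with $\Gamma_k\le0$, or $d$ if there is none. This rank is nondecreasing in $F$.

(iii) Let $\delta=0$. Then the rank $k$ is optimal exactly when $f_{k-1}\le F\le f_k$, where $f_0=0$, $f_d=1$, and for $1\le k<d$
\begin{equation}\label{crit}
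f_k=1-\frac{1-d^{-2}}{1+s_k},\qquad
s_k=\frac{k(k+1)}{dm}\Bigl(2k+1+2\sqrt{m+k(k+1)}\Bigr).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{aC}. In practice one solves the two equations $n_j/t_j=\hat\lambda p_j(\hat F)+\delta$, $j\in\{0,k\}$, for $\hat\lambda$ and $\hat F$. The linearization of this $\hat F$ is the estimator used in the proof, so its asymptotic variance is $V_k/t$. For $\delta=0$ the allocation does not depend on $\lambda$. For $\delta>0$ it depends on $\delta/\lambda$, as in \cite{HTM}.

The first critical points are
\[
d=2:\ \ \frac{2+3\sqrt3}8=0.899519\ldots;\qquad
d=3:\ \ \frac{11}{15},\ 0.9237;\qquad
d=4:\ \ 0.5283,\ 0.8213,\ 0.9235 .
\]
For $d=2$ and $\delta=0$, the values $V_1$ and $V_2$ are the two variances of Design I in \cite{HTM}. For $d=2$ and $\delta'=6\delta/\lambda>0$, the equation $\Gamma_1=0$ reads
\begin{equation}
\sqrt{1+2F+\delta'}-\sqrt{2-2F+\delta'}=\tfrac12\sqrt{6+\delta'} .
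\end{equation}
Reference \cite{HTM} has $\sqrt{3/2}$ on the right, because its Fisher information matrix omits the dark counts of the total flux measurement. When they are included, the total flux is useful for some $F$ only if $\delta'<(8\sqrt6-18)/5\approx0.319$, in place of $0.375$.

\section{Design B ($\lambda$: unknown, Finite Time)}\label{s6}
We now drop the normal approximation. Fix $0<F_0<F_1<1$ and $\lambda>0$, and consider the alternative
\begin{equation}
\cA=\{\Lambda\ge0:\ \lambda(\Lambda)\ge\lambda,\ F(\Lambda)\ge F_1\}.
\end{equation}
The null hypothesis still contains every flux. Let $T(\alpha)$ be the infimum of $\sup_{\Lambda\in\cA}\bE_\Lambda\tau$ over all tests of risk probability $\alpha$. Let $t(\alpha,\beta)$ be the infimum of the durations of the tests of fixed duration that have risk probability $\alpha$ and power at least $1-\beta$ throughout $\cA$.

For a candidate null flux $\nu$ put
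\begin{equation}
r_j=\lambda p_j(F_1)+\delta,\qquad r_j'(\nu)=\nu p_j(F_0)+\delta,\qquad \varphi_j(\nu)=\varphi\bigl(r_j,r'_j(\nu)\bigr).
\end{equation}
Let $1\le k\le d$. On the interval
\begin{equation}\label{int}
\lambda\frac{1-F_1}{1-F_0}\le\nu\le\lambda\frac{p_k(F_1)}{p_k(F_0)},
\end{equation}
the function $\varphi_0$ increases strictly from $0$, and $\varphi_k$ decreases strictly to $0$. They therefore meet at exactly one point $\nu_k$, and we define
\begin{equation}
\cE_k=\varphi_0(\nu_k)=\varphi_k(\nu_k),\qquad \cE_*=\max_{1\le k\le d}\cE_k>0 .
\end{equation}
For a maximizing $k$, \emph{Design B} uses only $\Omega_0$ and $\Omega_k$, with
\begin{equation}\label{desB}
\theta_j=\frac{r_j}{r'_j(\nu_k)}-1\quad(j=0,k),\qquad w_0:w_k=\theta_k\,p_k(F_0):|\theta_0|\,p_0(F_0).
\end{equation}

\begin{thm}\label{T2}
(i) $\min_{\Lambda\in\cA}\cE(\Lambda)=\cE(\lambda\sigma_{F_1})=\cE_*$.

(ii) For every $0<\alpha<1$,
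\begin{equation}\label{main}
\frac{\log(1/\alpha)}{\cE_*}\ \le\ T(\alpha)\ \le\ \frac1{\cE_*}\left(\log\frac1\alpha+\log\frac{F_1(1-F_0)}{F_0(1-F_1)}\right).
\end{equation}
Design B, run with cycle length $h$ and stopped when $L\ge\ell$, meets the upper bound up to an additive term $O(h)$ that does not depend on $\alpha$.

(iii) For fixed $0<\beta<1$, $t(\alpha,\beta)=\log(1/\alpha)/\cE_*+O(\sqrt{\log(1/\alpha)})$ as $\alpha\to0$. This is attained by a single cycle of Design B.
\end{thm}

The proof is in Appendix~\ref{aD}. The risk probability of Design B is at most $\alpha$ for every flux and every duration, so a wrong choice of $\lambda$ or $F_1$ does not affect its validity. For $\delta=0$ the design does not depend on $\lambda$ at all.

The ratio of the two bounds in (\ref{main}) tends to $1$ as $\alpha\to0$. It also tends to $1$ as $F_0\uparrow F_1$ with $\alpha$ fixed. In the latter limit, (\ref{local}) gives
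\begin{equation}
T(\alpha)=(1+o(1))\,\frac{2V_*\log(1/\alpha)}{(F_1-F_0)^2},
\end{equation}
with $V_*$ evaluated at $F_1$. Thus the variance criterion is the small-gap limit of Theorem~\ref{T2}.

\section{Comparison of the designs}\label{s7}
In this section $\delta=0$. Since $b_0\ge1/4$, the choice $k=d$ already gives a bound that does not depend on the dimension:
\begin{equation}
\lambda V_*\le\lambda V_d=(1-F)\bigl(\sqrt{1-F}+b_0^{-1/2}\bigr)^2\le9(1-F).
\end{equation}

Suppose instead that, as in \cite{HTM}, only filters onto product vectors and the total flux are available. Consider the family $\lambda\sigma_F$ with $\lambda$ known. A filter gives the Fisher information $\lambda(a-b)^2/(aF+b(1-F))$ per unit time. This vanishes for the total flux, and it is convex in $(a,b)$. Product vectors fill the segment from $(0,1/(d^2-1))$ to $(a_1,b_1)$. Evaluating at the two ends, we see that every such protocol, adaptive or not, has
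\begin{equation}
\lambda t\times{\rm variance}\ \ge\ \min\Bigl\{(d^2-1)(1-F),\ \frac{(d+1)(dF+1)}d\Bigr\}.
\end{equation}
The loss is at least of order $d$ at fixed $F$, and of order $d^2$ as $F\to1$. For example, let $d=16$ and $F=0.9$. The optimal rank is $13$ and $\lambda V_*\approx0.53$, while rank-one filters cannot go below $16.3$.

We may also compare with the POVM framework. There the optimal local test is $\Phi+(I-\Phi)/(d+1)$ \cite{HMT06,ZH19}, which estimates the fidelity with variance $(1-F)(1+dF)/d$ per pair. As $F\to1$, the ratio of $\lambda V_*$ to this value tends to $d(d-1)/m<4$. At high fidelity, one detector per party and an unknown flux therefore cost less than a factor of four in every dimension.

\section{Design C ($\lambda$: unknown, Two Stage)}\label{s8}
\subsection{Two-stage method}
Designs A and B perform equally on all states of the same fidelity. An anisotropic state may allow a faster test, but the best filters then depend on the state. We use the following procedure, which repeats a two-stage block.

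\smallskip\noindent
(i) Measure a fixed set of filters that spans the Hermitian operators, for a total time $s=\ell^{1/4}$. Obtain an estimate $\hat\Lambda$ by linear inversion.\\
(ii) From a finite list of designs, choose the one that maximizes $g_D(\hat\Lambda)$, and run one cycle of length $s^2$.\\
(iii) Add its score to those of the earlier blocks. Reject $\cN$ if the sum is at least $\ell$, and return to (i) otherwise.

\begin{thm}\label{T3}
The list in (ii) can be chosen, depending only on $d,\delta,F_0$ and $\alpha$, so that this test has risk probability $\alpha$ and
\begin{equation}
\lim_{\alpha\to0}\frac{\bE_\Lambda\tau}{\log(1/\alpha)}=\frac1{\cE(\Lambda)}\qquad\text{for every $\Lambda\neq0$ with }F(\Lambda)>F_0 .
\end{equation}
\end{thm}
The proof is in Appendix~\ref{aE}. By Lemma~\ref{L2}, no test has a smaller limit, even if it is tailored to $\Lambda$.

\subsection{Optimal allocation for Bell-diagonal states}
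Let $d=2$. Let $\mathsf s_1,\mathsf s_2,\mathsf s_3$ be the Pauli matrices, and put $\Sigma_i=\mathsf s_i\otimes\mathsf s_i^T$ and $Q_i^\pm=(I\pm\Sigma_i)/4$. The mixed filter $Q_i^+$ averages the two coincidence vectors of the $i$th basis, and $Q_i^-$ averages its two anti-coincidence vectors. A Bell-diagonal state has the form $\sigma=(I+\sum_i\gamma_i\Sigma_i)/4$, and we number the bases so that $\gamma_3$ is the smallest visibility. The rates are
\begin{equation}
r_i^\pm=\lambda\frac{1\pm\gamma_i}4+\delta,\qquad r_*=\lambda+\delta .
\end{equation}
For $e\ge0$, let $[\underline R_e(r),\overline R_e(r)]$ be the interval $\{r'\ge0:\varphi(r,r')\le e\}$.

\begin{thm}\label{T4}
Let $\Lambda=\lambda\sigma$ be Bell-diagonal with fidelity $F>1/2$.

(i) If $\Lambda>0$, then (\ref{local}) holds and
\begin{equation}\label{VB}
\lambda\sqrt{V(\Lambda)}=\sum_{i=1}^3\sqrt{r_i^-}+(1-F)\min\Bigl\{\sqrt{r_*},\ 2\sqrt{r_3^+}-2\sqrt{r_3^-}\Bigr\}.
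\end{equation}
This is strictly smaller than $\lambda\sqrt{V_*}$ unless $\gamma_1=\gamma_2=\gamma_3$.

(ii) If $1/2\le F_0<F$, then $\cE(\Lambda)$ is the least $e>0$ such that
\begin{equation}\label{EB}
\sum_{i=1}^3\bigl[\overline R_e(r_i^-)-\delta\bigr]=(1-F_0)\max\Bigl\{\underline R_e(r_*)-\delta,\ 2\max_i\bigl[\underline R_e(r_i^+)+\overline R_e(r_i^-)-2\delta\bigr]\Bigr\}.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{aF}. If the first term attains the minimum in (\ref{VB}), the optimal times for $Q_1^-,Q_2^-,Q_3^-$ and the total flux are in the ratio
\[
\sqrt{r_1^-}:\sqrt{r_2^-}:\sqrt{r_3^-}:(1-F)\sqrt{r_*}.
\]
Otherwise the optimal times for $Q_1^-,Q_2^-,Q_3^-,Q_3^+$ are in the ratio
\[
\sqrt{r_1^-}:\sqrt{r_2^-}:(2F-1)\sqrt{r_3^-}:(2-2F)\sqrt{r_3^+}.
\]
So coincidences should be counted in the noisiest basis only. These allocations achieve (\ref{VB}) for every two-qubit state with $F>1/2$, if we put $\gamma_i=\Tr\sigma\Sigma_i$.

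The source in \cite{HSTMTJ} is described there as close to a mixture of two Bell states, that is, $\gamma=(1,2F-1,2F-1)$. For this mixture, with $\delta=0$ and $F=0.9$, formula (\ref{VB}) tends to $\lambda V=0.288$. Design I of \cite{HTM} gives $0.420$. The ratio tends to $2/3$ as $F\to1$.

\section{Conclusion}\label{s9}
We have found the optimal fidelity test in the Poisson distribution framework in every dimension, over all product filters and adaptive protocols. In the worst case feedback is not needed, and one should share the time between half-rank anti-coincidence and coincidence of a suitable rank. The resulting expected time is optimal up to an explicit additive constant. For anisotropic Bell-diagonal states a better allocation exists, and it can be learned during the test.

We have assumed a stationary source, a known dark count rate that does not depend on the filter, and no cost for changing filters. For anisotropic states other than Bell-diagonal states of two qubits, we have characterized the optimum by $\cE(\Lambda)$ but have no closed form for it.

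\appendix
\section{Geometry of product filters}\label{aA}
\noindent\emph{Proof of Lemma~\ref{L1}.}
The pair $(a,b)$ is bilinear in $A$ and $B$, so we may take $A$ and $B$ to be projections, of ranks $i$ and $j$. Put $n=\Tr AB^T$. Then $(a,b)$ is the image of $(n,ij)$ under the linear map $(n,z)\mapsto(n/d,\,(z-n/d)/(d^2-1))$. The claimed vertices are the images of $(0,m)$ and of $(k,k^2)$, $0\le k\le d$. Their convex hull is the region over $[0,d]$ that lies above the polygonal line through the points $(k,k^2)$ and below the line $z=m(1-n/d)+dn$. Both boundaries increase with $n$.

We have $\max(0,i+j-d)\le n\le\min(i,j)$. Since $ij\ge\min(i,j)^2$, the point $(n,ij)$ is above the lower boundary. If $i+j\le d$, then $ij\le m$, so it is below the upper boundary. If $n_0=i+j-d\ge1$, then $m\ge(d^2-1)/4$ gives
\[
m\Bigl(1-\frac{n_0}d\Bigr)+dn_0\ \ge\ \frac{(d+n_0)^2}4+\frac{(d-n_0)(n_0-1/d)}4\ \ge\ ij ,
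\]
and the same conclusion follows from $n\ge n_0$. \hfill$\Box$\medskip

The next inequality is the reason why $\Omega_0$ belongs to the optimal pair.

\begin{lem}\label{L5}
Let $x,\delta\ge0$, $y>0$ and $\rho_j=a_jx+b_jy+\delta$. For all $1\le j,k\le d$,
\begin{equation}\label{key}
\frac{\sqrt{\rho_j}}{a_j}+\frac{\sqrt{\rho_k}}{a_k}>\Bigl(\frac{b_j}{a_j}-\frac{b_k}{a_k}\Bigr)\frac{\sqrt{\rho_0}}{b_0}.
\end{equation}
\end{lem}
\begin{pf}
By (\ref{ab}), the claim is $\sqrt{\rho_j}/j+\sqrt{\rho_k}/k>(j-k)\sqrt{\rho_0}/m$. We may assume $j>k$ and $x=0$. Then $\sqrt{\rho_j}$ is the length of the vector $(\sqrt{b_jy},\sqrt\delta)$. By the triangle inequality it suffices to compare the two coordinates separately. For the first, we use $b_k/k^2=(d-1/k)/(d(d^2-1))\ge1/(d(d+1))$ and $m\ge(d^2-1)/4$ to obtain
\[
\frac{\sqrt{b_j}}j+\frac{\sqrt{b_k}}k\ge\frac2{\sqrt{d(d+1)}}>\frac2{d+1}\ge\frac{d-1}{\sqrt{m(d^2-1)}}\ge(j-k)\frac{\sqrt{b_0}}m .
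\]
For the second, $k(j-k)\le m$ gives $1/j+1/k>(j-k)/m$.
\end{pf}

\section{Proof of Lemmas \ref{L2}, \ref{L3} and \ref{L4}}\label{aB}
We use three standard facts about a counting process $N$ with bounded intensity $r_s$ \cite{Bre81}. For predictable $H$ with $H^2r$ bounded, $\int H\,(dN-r\,ds)$ is a martingale with second moment $\bE\int H^2r\,ds$. For bounded predictable $\theta\ge-1$, the process
\begin{equation}\label{gir}
\exp\Bigl(\int_0^t\log(1+\theta_s)\,dN_s-\int_0^t\theta_sr_s\,ds\Bigr)
\end{equation}
is a martingale of mean one. It is the likelihood ratio of the intensity $(1+\theta)r$ to the intensity $r$.

\medskip\noindent\emph{Proof of Lemma~\ref{L2}.}
Let $\Lambda'$ and $e$ be as in (ii), and let $\cL_t$ be the log-likelihood ratio of $\Lambda$ to $\Lambda'$. Under $\Lambda$,
\[
\cL_t=\int_0^t\varphi\bigl(r_\Lambda(P_s),r_{\Lambda'}(P_s)\bigr)\,ds+M_t,\qquad M_t=\int_0^t\log\frac{r_\Lambda(P_s)}{r_{\Lambda'}(P_s)}\,\bigl(dN_s-r_\Lambda(P_s)\,ds\bigr).
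\]
Since $r_\Lambda/r_{\Lambda'}$ is bounded, $r_\Lambda\log^2(r_\Lambda/r_{\Lambda'})$ is at most a constant $C_0$.

If $\bE_\Lambda\tau<\infty$, the stopped martingale is bounded in $L^2$, so $\bE_\Lambda\cL_\tau\le e\,\bE_\Lambda\tau$. By Jensen's inequality,
\[
\alpha\ge\Pr{}_{\Lambda'}(\tau<\infty)\ge\bE_\Lambda\exp(-\cL_\tau)\ge\exp(-e\,\bE_\Lambda\tau).
\]
Taking the infimum over $\Lambda'$ proves (i).

For (ii), put $K=\sqrt{2C_0t/(1-\beta)}$. Chebyshev's inequality gives $\Pr_\Lambda(\cL_t>et+K)\le(1-\beta)/2$. So with $\Lambda$-probability at least $(1-\beta)/2$, the test rejects and $\cL_t\le et+K$. Hence $\alpha\ge\frac12(1-\beta)\exp(-et-K)$. \hfill$\Box$

\medskip\noindent\emph{Proof of Lemma~\ref{L3}.}
Let $\theta_s$ be the value of $\theta_j$ in use at time $s$. Then $e^{L(t)}$ is the martingale (\ref{gir}) for $r_s=r_{\Lambda'}(P_s)$, multiplied by $\exp(\int_0^t\theta_s\Tr\Lambda'P_s\,ds)$. By (\ref{adm}), this integral is nonpositive at the end of each cycle. Within a cycle it first decreases and then increases, so it is nonpositive at all times. The last assertion is Ville's maximal inequality for nonnegative supermartingales. \hfill$\Box$

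\medskip\noindent\emph{Proof of Lemma~\ref{L4}.}
Since $\Lambda>0$, there is a constant $C$ with $|\Tr YP|\le C\,r_\Lambda(P)$ for all $P$. Along the family $\Lambda+\epsilon Y$, the fidelity has derivative $S/\lambda$ at $\epsilon=0$. By (\ref{c1}), the Fisher information of any protocol of duration $t$ is
\[
\bE_\Lambda\int_0^t\frac{(\Tr YP_s)^2}{r_\Lambda(P_s)}\,ds\le t .
\]
The Cram\'er--Rao inequality gives $V(\Lambda)\ge S^2/\lambda^2$.

Conversely, put $\hat F=F+\lambda^{-1}\sum_jc_j(n_j/t_j-\delta)$, omitting terms with $c_j=0$. By (\ref{c2}), its mean under $\Lambda'$ is $F+\lambda(\Lambda')(F(\Lambda')-F)/\lambda$, so it is locally unbiased at $\Lambda$. For the stated times its variance is $\lambda^{-2}\sum_jc_j^2r_\Lambda(Q_j)/t_j=S^2/(\lambda^2t)$.

To prove (\ref{local}), let $\Delta=F-F_0\to0$ and $\epsilon=\lambda\Delta/(S+\Delta\Tr Y)$. Then $\Lambda-\epsilon Y$ is positive and has fidelity $F_0$. By (\ref{psi}) and (\ref{c1}), $\cE(\Lambda)\le(1+O(\epsilon))\epsilon^2/2$. This is the upper bound.

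For the lower bound, let $\Lambda'\in\cN$ have $\varphi(r_\Lambda(P),r_{\Lambda'}(P))\le e$ for all $P$, where $e\to0$. By (\ref{psi}), $|r_\Lambda(Q)-r_{\Lambda'}(Q)|\le(1+o(1))\sqrt{2e\,r_\Lambda(Q)}$ for $Q=Q_j$ and for $Q=I$. Therefore
\[
\lambda\Delta\le\Tr(\Lambda-\Lambda')(\Phi-F_0I)=\Tr(\Lambda-\Lambda')\Bigl(\sum_jc_jQ_j+\Delta I\Bigr)\le\sqrt{2e}\,(S+o(1)).
\]
Letting $e$ approach $\cE(\Lambda)$ completes the proof. \hfill$\Box$

\section{Proof of Theorem \ref{T1}}\label{aC}
(i) For each $k$,
\[
\Phi-FI=\frac{1-F}{a_k}\,\Omega_k-\frac{p_k}{a_kb_0}\,\Omega_0 .
\]
This decomposition has $S=\lambda\sqrt{V_k}$ and gives the allocation (\ref{alloc}). The rates of $\Omega_0$ and $\Omega_k$ depend only on $\lambda$ and $F$, so $V_k$ is achieved at every state of fidelity $F$.

Put $q=\sqrt{r_0}/b_0$ and $G_j=(\sqrt{r_j}+qb_j)/a_j$ for $j\ge1$. Then
\begin{equation}\label{VG}
\lambda\sqrt{V_j}=(1-F)G_j+qF .
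\end{equation}
Let $k$ minimize $G_k$, and take
\[
Y=G_k\Phi-q\,\frac{I-\Phi}{d^2-1},\qquad\text{so that}\qquad \Tr YP=G_k\,a(P)-q\,b(P).
\]
Equation (\ref{VG}) is then (\ref{c3}). It remains to check (\ref{c1}) for $\Lambda=\lambda\sigma_F$. The function $|G_ka-qb|-\sqrt{\lambda(aF+b(1-F))+\delta}$ is convex in $(a,b)$. By Lemma~\ref{L1} it suffices to show that it is nonpositive at the vertices. This is clear at $(0,0)$ and at $(a_0,b_0)$. For $j\ge1$, the inequality $G_ka_j-qb_j\le\sqrt{r_j}$ is $G_k\le G_j$, and the inequality $G_ka_j-qb_j\ge-\sqrt{r_j}$ follows from (\ref{key}). Lemma~\ref{L4} now gives $V(\lambda\sigma_F)=V_k=V_*$.

(ii) By (\ref{ab}), $G_k-G_{k+1}=d\,\Gamma_k$. With (\ref{VG}) this proves the criterion. Put $v=(d^2F-1)/(d^2-1)$. Then $p_k=vk/d+(1-v)k^2/d^2$ and $p_0=(1-v)m/d^2$, so
\begin{equation}\label{rk}
\frac{\sqrt{r_k}}k=\sqrt{\frac{\lambda(1-v)}{d^2}+\frac{\lambda v}{dk}+\frac\delta{k^2}} .
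\end{equation}
Let $F\ge1/d^2$, that is, $v\ge0$. Then (\ref{rk}) is the length of a vector whose entries are nonnegative convex functions of $k$, so it is convex in $k$. Hence $\Gamma_k$ is nonincreasing in $k$, which identifies the least optimal rank. The derivative of (\ref{rk}) with respect to $v$ is $\lambda(1-k/d)/(2d\sqrt{r_k})$, which decreases with $k$. Also $r_0$ decreases with $v$. Hence every $\Gamma_k$ increases with $F$.

(iii) Let $\delta=0$. If $v\le0$, then (\ref{rk}) is nondecreasing in $k$, so all $\Gamma_k$ are negative and $k=1$ is optimal. For $v>0$ put $s=v/(1-v)$ and $\epsilon=m^{-1/2}$. The equation $\Gamma_k=0$ becomes
\[
\sqrt{1+sd/k}=B+\epsilon,\qquad B=\sqrt{1+sd/(k+1)} .
\]
Eliminating $s$ gives $B^2-2k\epsilon B-k\epsilon^2-1=0$, so $B=k\epsilon+\sqrt{1+k(k+1)\epsilon^2}$. Then $sd=(k+1)(B^2-1)=k(k+1)(2\epsilon B+\epsilon^2)$, which is $s=s_k$. Since $\Gamma_k$ increases strictly with $F$, it has the sign of $s-s_k$. The numbers $s_k$ increase strictly with $k$, and $1-F=(1-d^{-2})/(1+s)$. This proves (iii). \hfill$\Box$

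\section{Proof of Theorem \ref{T2}}\label{aD}
Let $k$ attain $\cE_*$, and abbreviate $\nu=\nu_k$, $r_j'=r'_j(\nu)$ and $\varphi_j=\varphi_j(\nu)$. Put
\[
x=\lambda F_1,\quad y=\lambda(1-F_1),\quad x'=\nu F_0,\quad y'=\nu(1-F_0),\qquad u_j=r_j'-r_j=b_j(y'-y)-a_j(x-x').
\]
As $\nu$ is interior to the interval (\ref{int}), we have $u_0>0>u_k$. Hence $y'>y$ and $x>x'$.

\medskip\noindent\emph{Step 1: no filter separates $\lambda\sigma_{F_1}$ from $\nu\sigma_{F_0}$ by more than $\cE_*$.}
By Lemma~\ref{L1} and the joint convexity of $\varphi$, it suffices to show $\varphi_j\le\cE_*$ for $0\le j\le d$. The vertex $(0,0)$ contributes $0$, and $\varphi_0=\varphi_k=\cE_*$.

Let $j\ge1$. We have $\nu\ge\nu_j$, because $\varphi_0(\nu)\ge\varphi_0(\nu_j)$ and $\varphi_0$ is strictly increasing to the right of its zero. If $u_j\le0$, then $\nu$ lies in the interval (\ref{int}) for $j$, and so $\varphi_j\le\varphi_j(\nu_j)=\cE_j\le\cE_*$.

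Suppose that $u_j>0$ and $\varphi_j>\cE_*$. Put $z_i=u_i/r_i'$ and $\eta_i=|u_i|/\sqrt{r_i'}$, so that $\varphi_i=\eta_i^2\psi(z_i)$ by (\ref{psi}). From $z_k<0<z_0$ and $\varphi_k=\varphi_0$ we get $\eta_k\ge\eta_0$. We claim that also $\eta_j\ge\eta_0$. If $z_j\le z_0$, this follows from $\varphi_j>\varphi_0$. If $z_j>z_0$, then
\[
\frac{b_j(y'-y)}{b_jy'+\delta}\ge z_j>z_0=\frac{b_0(y'-y)}{b_0y'+\delta},
\]
which forces $b_j>b_0$. Then $r_j'>r_0'$, and $\eta_j=z_j\sqrt{r_j'}>z_0\sqrt{r_0'}=\eta_0$. This proves the claim.

Since $\eta_0=b_0(y'-y)/\sqrt{r_0'}$, we obtain
\[
(y'-y)\Bigl(\frac{b_j}{a_j}-\frac{b_k}{a_k}\Bigr)=\frac{u_j}{a_j}+\frac{|u_k|}{a_k}\ \ge\ \frac{b_0(y'-y)}{\sqrt{r_0'}}\Bigl(\frac{\sqrt{r_j'}}{a_j}+\frac{\sqrt{r_k'}}{a_k}\Bigr).
\]
This contradicts Lemma~\ref{L5} applied to $x'$ and $y'$, and Step 1 is complete. It gives $\cE(\lambda\sigma_{F_1})\le\cE_*$. With Lemma~\ref{L2}, it also gives the lower bounds in (ii) and (iii).

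\medskip\noindent\emph{Step 2: Design B gains at least $\cE_*$ per unit time on $\cA$.}
We have $-1<\theta_0<0<\theta_k$. The operator $W=w_0\theta_0\Omega_0+w_k\theta_k\Omega_k$ is a combination of $\Phi$ and $I-\Phi$, and its coefficient of $\Phi$ is positive. By (\ref{desB}), $\Tr W\sigma_{F_0}=0$. Thus $W$ is a positive multiple of $\Phi-F_0I$, and (\ref{adm}) holds. Moreover $\sum_jw_j\theta_j(r_j'-\delta)=0$, so
\[
g_D(\lambda\sigma_{F_1})=\sum_{j=0,k}w_j\bigl[r_j\log(1+\theta_j)-\theta_jr_j'\bigr]=w_0\varphi_0+w_k\varphi_k=\cE_* .
\]
For a general source, $g_D(\Lambda)=\lambda(\Lambda)\,\chi(F(\Lambda))-\chi_0$, where
\[
\chi(F)=\sum_jw_jp_j(F)\log(1+\theta_j),\qquad \chi_0=\delta\sum_jw_j\bigl(\theta_j-\log(1+\theta_j)\bigr)\ge0 .
\]
The function $\chi$ is increasing, because $p_k$ is nondecreasing and $p_0$ is decreasing. Hence, for $\Lambda\in\cA$ and $\mu=\lambda(\Lambda)/\lambda\ge1$,
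\begin{equation}\label{gain}
g_D(\Lambda)\ge\mu(\cE_*+\chi_0)-\chi_0\ge\mu\,\cE_* .
\end{equation}
Together with (\ref{weak}) and Step 1, this proves (i).

\medskip\noindent\emph{Step 3: the time.}
Let $\tau$ be the first time at which $L\ge\ell$. By Lemma~\ref{L3}, this test has risk probability $\alpha$. Below, $C$ denotes constants that depend only on the design, $\lambda$ and $\delta$. Under $\Lambda\in\cA$, the process $L(t)-\bE_\Lambda L(t)$ is a martingale, and $|\bE_\Lambda L(t)-t\,g_D(\Lambda)|\le Ch\mu$. The upward jumps of $L$ have size $\log(1+\theta_k)$. Optional stopping at $\tau\wedge t$ gives
\[
g_D(\Lambda)\,\bE_\Lambda(\tau\wedge t)\le\ell+\log(1+\theta_k)+Ch\mu .
\]
Letting $t\to\infty$ and using (\ref{gain}), we get $\cE_*\,\bE_\Lambda\tau\le\ell+\log(1+\theta_k)+Ch$. From $x>x'$ and $y'>y$,
\[
1+\theta_k=\frac{a_kx+b_ky+\delta}{a_kx'+b_ky'+\delta}\le\frac x{x'}\le\frac{xy'}{x'y}=\frac{F_1(1-F_0)}{F_0(1-F_1)} .
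\]
Letting $h\to0$ proves (ii).

For (iii), run one cycle of length $t>\ell/\cE_*$ and reject if $L(t)\ge\ell$. The score has mean at least $\mu t\cE_*$ and variance at most $C\mu t$. By Chebyshev's inequality, the probability of not rejecting is at most $Ct/(t\cE_*-\ell)^2$, uniformly on $\cA$. This is at most $\beta$ for a duration $t=\ell/\cE_*+O(\sqrt\ell)$. \hfill$\Box$

\section{Proof of Theorem \ref{T3}}\label{aE}
We first show that $\cE(\Lambda)=\sup_Dg_D(\Lambda)$. In view of (\ref{weak}), it suffices to find a design with $g_D(\Lambda)\ge e$ for each $e<\cE(\Lambda)$. Consider the affine functions
\[
f_{P,\theta}(\Lambda')=r_\Lambda(P)\log(1+\theta)-\theta\,r_{\Lambda'}(P).
\]
By (\ref{phi}), at each point of $\cN$ one of them exceeds $e$. The function $f_{I,-1/2}$ exceeds $e$ outside a compact subset of $\cN$. Hence there are finitely many of them, $f_j$, with $\max_jf_j>e$ on $\cN$. We apply the minimax theorem \cite{Sion} to $\sum_jw_jf_j(\Lambda')$, which is affine in each variable, with $w$ in a compact simplex and $\Lambda'$ in the convex set $\cN$. It gives weights with $\sum_jw_jf_j\ge e$ on $\cN$. An affine function that is bounded below on a cone has a nonnegative linear part there, and this is (\ref{adm}). Its value at $\Lambda'=0$ is $g_D(\Lambda)$, so $g_D(\Lambda)\ge e$.

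The functions $g_D$ are continuous on a separable metric space. By the Lindel\"of property, there is a sequence $D_1,D_2,\dots$ with $\sup_ig_{D_i}(\Lambda)=\cE(\Lambda)$ for all $\Lambda$. We let $D_1$ be a design with $\theta=0$. Let $n(s)$ be the largest $n\le s+1$ such that $|\theta_j|$ and $|\log(1+\theta_j)|$ are at most $s^{1/4}$ in all of $D_1,\dots,D_n$. Then $n(s)\to\infty$. The list in step (ii) is $D_1,\dots,D_{n(s)}$.

The scores $Z$ of the blocks are independent and identically distributed. Under $\Lambda'\in\cN$, Lemma~\ref{L3}, applied conditionally on the first stage, gives $\bE\,e^Z\le1$. So the test has risk probability $\alpha$ by Ville's inequality.

Now fix $\Lambda$ with $F(\Lambda)>F_0$. Then $\cE(\Lambda)>0$ by Theorem~\ref{T2}(i). The first stage gives $\bE\|\hat\Lambda-\Lambda\|_1=O(s^{-1/2})$. Each listed $g_D$, extended to Hermitian operators, is Lipschitz with constant $s^{1/4}$ in the trace norm. Therefore
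\[
\frac{\bE Z}{s^2}\ge\max_{i\le n(s)}g_{D_i}(\Lambda)-O(s^{-1/4})\longrightarrow\cE(\Lambda),\qquad \bE Z^2=O(s^{9/2}).
\]
Lorden's inequality \cite{Lor70} states that a random walk with i.i.d.\ steps $Z$ of positive mean overshoots any positive level by at most $\bE Z^2/\bE Z$ on average. Here this is $O(s^{5/2})=O(\ell^{5/8})$. Wald's identity gives
\[
\bE_\Lambda\tau\le(s+s^2)\,\frac{\ell+O(\ell^{5/8})}{\bE Z}\le(1+o(1))\frac\ell{\cE(\Lambda)} .
\]
Lemma~\ref{L2}(i) gives the reverse inequality. \hfill$\Box$

\section{Proof of Theorem \ref{T4}}\label{aF}
We use the identities $\sum_iQ_i^-=I-\Phi$ and $2(Q_i^++Q_i^-)=I$. A Bell-diagonal state with weights $F,\pi_1,\pi_2,\pi_3$ has $\gamma_i=2(F+\pi_i)-1$, and $\Tr\sigma Q_i^-=(\pi_j+\pi_k)/2$ for $\{i,j,k\}=\{1,2,3\}$. In particular, $\gamma_i\ge0$ when $F\ge1/2$.

A Bell-diagonal operator sees a filter $P$ only through $\frac14(I\Tr P+\sum_i\Sigma_i\Tr P\Sigma_i)$. This operator lies in the convex hull of $0$, $I$ and the six $Q_i^\pm$. To see this, it suffices to consider products of projections. If both have rank one, with Bloch vectors $\xi$ and $\zeta$, then $\Tr P=1$ and $\sum_i|\Tr P\Sigma_i|=\sum_i|\xi_i\zeta_i|\le1$. The other cases give $0$, $I/2$ or $I$. By convexity, (\ref{c1}) and upper bounds on $\varphi$ need only be checked on $I$ and the $Q_i^\pm$, as long as the operators involved are Bell-diagonal.

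\medskip
(i) Let $\kappa$ be the minimum in (\ref{VB}), so $\kappa\ge0$. The two decompositions
\[
\Phi-FI=(1-F)I-\sum_iQ_i^-=(2-2F)Q_3^+-Q_1^--Q_2^--(2F-1)Q_3^-
\]
give the two candidates in (\ref{VB}) as their values of $S$, and they give the stated times. Let $Y$ be the Bell-diagonal operator with $\Tr Y=\kappa$ and $\Tr YQ_i^-=-\sqrt{r_i^-}$. Then
\[
\Tr Y(\Phi-FI)=(1-F)\kappa+\sum_i\sqrt{r_i^-},
\]
which is (\ref{c3}). We have $0\le\Tr Y\le\sqrt{r_*}$. Since $\sqrt{r_i^+}-\sqrt{r_i^-}$ increases with $\gamma_i$, and $\gamma_3$ is the smallest visibility,
\[
0\le\Tr YQ_i^+=\frac\kappa2+\sqrt{r_i^-}\le\sqrt{r_i^+}.
\]
So (\ref{c1}) holds, and Lemma~\ref{L4} gives (\ref{VB}) and (\ref{local}).

If the $\gamma_i$ are not all equal, replacing them by their mean strictly increases $\sum_i\sqrt{r_i^-}$ and does not decrease $\kappa$. The resulting state is $\sigma_F$, whose variance is $V_*$.

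\medskip
(ii) Write (\ref{EB}) as $y(e)=(1-F_0)\nu(e)$. Both sides are continuous in $e$, and $y(0)=\lambda(1-F)<(1-F_0)\lambda=(1-F_0)\nu(0)$.

Suppose that $\Lambda'\in\cN$ has $\varphi(r_\Lambda(P),r_{\Lambda'}(P))\le e$ for all $P$. Put $\rho_i'=\Tr\Lambda'Q_i^-$. Then $\rho_i'\le\overline R_e(r_i^-)-\delta$ and $\sum_i\rho_i'\ge(1-F_0)\lambda(\Lambda')$. From $\lambda(\Lambda')\ge\underline R_e(r_*)-\delta$ we get $y(e)\ge(1-F_0)(\underline R_e(r_*)-\delta)$. From $\lambda(\Lambda')\ge2(\rho_i'+\underline R_e(r_i^+)-\delta)$ we get
\[
\sum_{j\ne i}\rho_j'+(2F_0-1)\rho_i'\ge2(1-F_0)\bigl(\underline R_e(r_i^+)-\delta\bigr).
\]
As $F_0\ge1/2$, we may replace each $\rho'_j$ here by its upper bound. These inequalities together say that $y(e)\ge(1-F_0)\nu(e)$. Hence (\ref{EB}) has a least positive root $e_*$, and $e_*\le\cE(\Lambda)$.

Conversely, take $e=e_*$. Let $\Lambda'$ be the Bell-diagonal operator with trace $\nu(e)$ and with $\Tr\Lambda'Q_i^-=f(\Tr\Lambda Q_i^-)$, where $f(\rho)=\overline R_e(\rho+\delta)-\delta$. Its weight on $\Phi$ is $\nu(e)-y(e)=F_0\nu(e)$. Its other three weights are nonnegative exactly when the three numbers $\Tr\Lambda'Q_i^-$ satisfy the triangle inequalities. The numbers $\Tr\Lambda Q_i^-$ satisfy them. The function $f$ is concave, because $\{\varphi\le e\}$ is convex, and it is nonnegative on $[0,\infty)$. So it is nondecreasing and subadditive, and it preserves the triangle inequalities. Thus $\Lambda'\in\cN$, with fidelity $F_0$.

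Let $r_i'^\pm$ and $r_*'$ be the rates of $\Lambda'$. By construction, $r_i'^-=\overline R_e(r_i^-)$, $r_i'^+\ge\underline R_e(r_i^+)$ and $r_*'\ge\underline R_e(r_*)$. It remains to show $\nu(e)\le\lambda$. Indeed, this gives $r_*'\le r_*$ and $r_i'^+\le r_i^+$, so all seven divergences are at most $e$.

The inequality $\nu(e)\le\lambda$ is clear if $\nu(e)=\underline R_e(r_*)-\delta$. Otherwise $r_i'^+=\underline R_e(r_i^+)$ for some $i$, and the divergences on $Q_i^+$ and $Q_i^-$ both equal $e$. Since $F_0\ge1/2$, we have $r_i'^+\ge r_i'^-$. Then (\ref{psi}) gives
\[
r_i^+-r_i'^+\ge\sqrt{2e\,r_i'^+}\ge\sqrt{2e\,r_i'^-}\ge r_i'^--r_i^- .
\]
Hence $\nu(e)-\lambda=2(r_i'^++r_i'^--r_i^+-r_i^-)\le0$, and $\cE(\Lambda)\le e_*$. \hfill$\Box$

\end{document}
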